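\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Dominant Strategies in Two-round Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-round auction draws a shortlist of $\alpha$ bidders from the first bids and lets them raise their bids in a truthful auction. Zhong, Yan, Wang, Huang and Zhong stated that such an auction is dominant strategy incentive compatible (DSIC) exactly when its marginal selection probabilities satisfy a certain condition. We show that their condition is in general neither necessary nor sufficient, and we determine the exact one, for sealed bids, unbounded values and truthfulness in expectation. When the last round is a position auction, our characterization covers every randomized selection rule and any number of rounds. When the shortlist is drawn by a lottery on bid ranks, it covers every DSIC second round with Myerson's payments. We then describe explicitly the rank lotteries that are DSIC with all second rounds in which only the top $\beta$ bids can win. For $\beta<\alpha$, a non-increasing vector of marginals comes from such a lottery if and only if its first $\beta+1$ entries are equal. In contrast, for one fixed position auction with $\alpha=5$, deciding whether a rank lottery is DSIC is coNP-complete.
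\end{abstract}

\section{Introduction}

Auctions sell advertising slots, contracts and public resources, and a designer would like bidders to be able to take part without guessing each other's behavior. Dominant strategy incentive compatibility (DSIC) expresses this requirement. For one item and one round of bids, Myerson \cite{myerson} determined which auctions have it.

Many sales take two rounds. The first bids determine a shortlist, possibly at random, and the shortlisted bidders may then bid higher. Suppose that the second round is DSIC by itself. Which ways of drawing the shortlist make the whole auction DSIC?

Zhong et al.\ \cite{zhong} posed this question for auctions that select $\alpha$ of the $\theta$ highest bidders, after which the $\beta$ highest second bids have a chance to win. Let $y_r$ be the probability that the bidder of rank $r$ is selected. Their main theorem \cite[Theorem 3.1]{zhong} states that the auction is DSIC if and only if
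\begin{equation}\label{Z}
y_1=\dots=y_{\theta-\alpha+\beta}\ \ge\ y_r\qquad\text{for all }r>\theta-\alpha+\beta. \tag{Z}
\end{equation}
The proof holds a bidder's second-round competition fixed while she changes her first bid. But her first bid also affects whom she meets, and because of this the statement fails in both directions.

We replace it by exact conditions in a more general model.
\begin{itemize}
\item If the second round is a position auction, we characterize DSIC for every selection rule, including rules that use the bidders' names and the amounts bid (Theorem \ref{main}). The characterization extends to any number of rounds (Theorem \ref{many}).
\item If the shortlist is drawn by a lottery on ranks, as in \cite{zhong}, we characterize DSIC for every DSIC second round (Theorem \ref{general}).
\item We give a pointwise description of the rank lotteries that are DSIC with every second round in which only the top $\beta$ bids can win (Theorem \ref{robust}). For $\beta<\alpha$, the non-increasing marginals of these lotteries are exactly those with $y_1=\dots=y_{\beta+1}$, and the same holds for a single generic position auction (Theorem \ref{marginals}). So the number of ranks that must be treated equally is $\beta+1$, however large $\theta$ is.
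\item For position auctions with $\beta<\alpha<\theta$, condition \eqref{Z} is a correct criterion exactly when $\beta=\alpha-1$ and $\theta=\alpha+1$ (Corollary \ref{compare}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion is correct for all position auctions (Theorem \ref{hard}).
\end{itemize}

\subsection{Related Work}

The model and the question come from \cite{zhong}, which is the closest work. Its authors also observed that monotone selection probabilities do not guarantee DSIC. We know of no later characterization for this model. Perry, Wolfstetter and Zamir \cite{pwz} studied the deterministic case in which the two highest bidders go on to a second-price auction. Shortlisting has also been studied when bidders pay to learn their values \cite{ye,lyf}; here they know their values from the start.

Another line of work combines a filter and an auction that use the same bids. Aggarwal and Hartline \cite{ah} showed that truthful mechanisms can be composed if a survivor of the first cannot change the set of survivors while remaining in it. This is a form of the non-bossiness of Satterthwaite and Sonnenschein \cite{ss}, and the equalities in our conditions are a weaker, randomized relative of it. Wang et al.\ \cite{wang} use monotone preselection for value-maximizing advertisers, and Goel et al.\ \cite{goel} study the incentive effects of a retrieval stage placed before an auction. Br\^anzei and Procaccia \cite{bp} study the algorithmic verification of truthfulness, for facility location.

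\subsection{Organization}

Section \ref{model} sets up the model. Section \ref{dsic} proves the two characterizations. Section \ref{lotteries} solves the resulting conditions for rank lotteries, compares them with \eqref{Z}, and proves the hardness result. Section \ref{remarks} treats more rounds and a reserve price.

\section{Two-round Auctions}\label{model}

One item is offered to $n$ risk-neutral bidders with private values and quasi-linear utilities. Values and bids range over $(0,\infty)$. We write $[m]=\{1,\dots,m\}$ and $[0]=\emptyset$.
\begin{itemize}
\item Each bidder $j$ submits a first bid $b_j$. A \emph{selection rule} maps the first bids to a distribution over sets of $\alpha$ bidders, and the \emph{shortlist} is drawn from it.
\item Each shortlisted bidder $j$ submits a second bid $s_j\ge b_j$. The allocation and the payments depend only on the shortlist and its second bids. Other bidders receive and pay nothing.
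\end{itemize}

\paragraph{Remark.}
Bids are sealed: between the rounds a bidder learns only whether she was shortlisted. A strategy is therefore a pair $(b,s)$ with $b\le s$. This agrees with \cite{zhong}, where the opponents' bids in both rounds are held fixed when a bidder deviates.

\subsection{Design Space for the First Round}

A \emph{rank lottery} is a distribution $P$ on the $\alpha$-subsets of $[n]$. The bidders are ranked by first bid, with rank $1$ highest and ties broken by a fixed priority order. A set $L$ of ranks is drawn from $P$, and the bidders with these ranks are shortlisted. Put
\[
\pi(I)=\sum_{L\supseteq I}P(L),\qquad y_r=\pi(\{r\}).
\]
The model of \cite{zhong} is that of rank lotteries supported on subsets of $[\theta]$.

When we consider one bidder in a rank lottery, we number her opponents $1,\dots,n-1$ in the order of their ranks. This order does not depend on her bid. If she has rank $r$, then she and a set $J$ of opponents occupy the ranks
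\[
J^{(r)}=\{j\in J:j<r\}\cup\{r\}\cup\{j+1:j\in J,\ j\ge r\}.
\]
Let $\tau_r$ exchange the ranks $r$ and $r+1$. Then $J^{(r+1)}=\tau_rJ^{(r)}$.

\subsection{Preliminary}

\begin{definition}[DSIC]
A two-round auction is DSIC if, for every bidder, every value $v$ and all strategies of her opponents, the strategy $(v,v)$ maximizes her expected utility.
\end{definition}

As in \cite{zhong}, every second round considered here is DSIC with Myerson's payments \cite{myerson}. That is, given the shortlist and the other second bids, a bidder who bids $s$ wins with a probability $a(s)$ that is non-decreasing in $s$, and she pays $sa(s)-\int_0^sa(z)\,dz$ in expectation. With value $v$, her utility is
\begin{equation}\label{myer}
\int_0^sa(z)\,dz+(v-s)a(s)\ \le\ \int_0^va(z)\,dz,
\end{equation}
with equality for $s=v$.

\begin{definition}
A second round has \emph{width at most $\beta$} if a bidder who is strictly outbid by $\beta$ shortlisted opponents never wins. In a \emph{position auction} with $\beta$ positions, the $k$-th highest second bid wins with probability $x_k$, where
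\[
x_1\ge\dots\ge x_\beta>0,\qquad x_{\beta+1}=\dots=x_\alpha=0,\qquad \textstyle\sum_kx_k\le1 .
\]
\end{definition}

A position auction with $\beta$ positions has width at most $\beta$. The second-price auction is $x=(1,0,\dots,0)$.

\section{Exact DSIC Conditions}\label{dsic}

Fix a bidder and her opponents' first bids. Let $\mu(b,T)$ be the probability that, when she bids $b$, the shortlist consists of her and the set $T$ of $\alpha-1$ opponents. For a position auction and any set $A$ of opponents, put
\[
G(b,A)=\sum_T\mu(b,T)\,x_{1+|T\cap A|}.
\]
This is her probability of winning if the members of $A$ plan to outbid her in the second round and the others plan to bid less.

\begin{theorem}[Any selection rule]\label{main}
Let the second round be a position auction. The two-round auction is DSIC if and only if, for every bidder, all first bids of her opponents and all $v,b>0$,
\begin{equation}\label{cond}
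G(v,A)\ge G(b,A)\qquad\text{for every set of opponents }A\supseteq\{j:b_j\ge v\}.
\end{equation}
\end{theorem}

No continuity, monotonicity or anonymity is assumed of the selection rule.

Next let the second round be arbitrary and the first a rank lottery. Fix a bidder, an order of her opponents, and their second bids $s_1,\dots,s_{n-1}$, which need not be sorted. Let $u_T(v)\ge0$ be the right side of \eqref{myer} when she meets the set $T$, and put
\[
U_r(v)=\sum_TP(T^{(r)})\,u_T(v).
\]

\begin{theorem}[Any second round]\label{general}
A rank lottery followed by a DSIC second round is DSIC if and only if, for every bidder, every order of her opponents, all their second bids, and all $r\in[n]$ and $v>0$:
\begin{enumerate}
\item $U_r(v)\le U_1(v)$;
\item $U_r(v)=U_1(v)$ if $v\le s_j$ for all $j<r$.
\end{enumerate}
\end{theorem}

When both theorems apply, the condition is a finite linear system in $P$. Put
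\[
G_r(A)=\sum_TP(T^{(r)})\,x_{1+|T\cap A|}\qquad(r\in[n],\ A\subseteq[n-1]).
\]

\begin{corollary}\label{finite}
A rank lottery followed by a position auction is DSIC if and only if $G_r(A)\le G_1(A)$ for all $r$ and $A$, with equality whenever $A\supseteq[r-1]$.
\end{corollary}

\begin{proof}
If the bid $v$ has rank $r$, then $\{j:b_j\ge v\}\supseteq[r-1]$, so the stated condition implies \eqref{cond}. Conversely, give the opponents distinct first bids. Each rank $r$ is then attained by a bid $v$ with $\{j:b_j\ge v\}=[r-1]$. So \eqref{cond} gives $G_r(A)=\max_tG_t(A)$ for all $A\supseteq[r-1]$. The case $r=1$ is the inequality, and the equality follows.
\end{proof}

For an example, take $n=\theta=4$, $\alpha=2$ and a second-price second round. The lottery with $P(\{1,2\})=P(\{3,4\})=1/2$ satisfies \eqref{Z}. Let the values be $4,3,2,1$. If everyone is truthful, the bidder with value $3$ meets only the bidder with value $4$ and gets utility $0$. With the strategy $(3/2,3)$ she meets the bidder with value $1$ half of the time and gets utility $1$. The uniform lottery has the same marginals and is DSIC, since its shortlist does not depend on the bids. Hence no condition on the marginals alone characterizes DSIC.

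The proofs use the following consequence of \eqref{myer}.

\begin{lemma}\label{util}
Let the second round be a position auction. Fix the opponents' strategies, and put
\[
A_z=\{j:s_j>z\},\qquad U(b,v)=\int_0^vG(b,A_z)\,dz .
\]
A bidder with value $v$ who plays $(b,s)$ gets at most $U(b,v)$, with equality if $s=v$. If $s$ differs from every $s_j$, she gets exactly $U(b,s)+(v-s)G(b,A_s)$.
\end{lemma}

\begin{proof}
Against the set $T$ we have $a(z)=x_{1+|T\cap A_z|}$ whenever $z$ differs from every $s_j$. Multiply \eqref{myer} by $\mu(b,T)$ and sum over $T$.
\end{proof}

\subsection{Sufficiency}

\paragraph{Theorem \ref{main}.}
Let $z<v$. Since $s_j\ge b_j$, the set $A_z$ contains every opponent with $b_j\ge v$. So $G(v,A_z)\ge G(b,A_z)$ by \eqref{cond}, and integration gives $U(v,v)\ge U(b,v)$. By Lemma \ref{util}, no strategy beats $(v,v)$.

\paragraph{Theorem \ref{general}.}
Let the truthful first bid have rank $r$. Then $s_j\ge b_j\ge v$ for $j<r$, so truthful bidding yields $U_r(v)=U_1(v)$. By \eqref{myer}, a strategy whose first bid has rank $t$ yields at most $U_t(v)\le U_1(v)$.

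\subsection{Necessity}

\paragraph{Theorem \ref{main}.}
Assume DSIC, and fix a bidder and her opponents' first bids. Put $m_A=\max_{j\notin A}b_j$, with $m_A=0$ if $A$ contains all opponents. The requirement $A\supseteq\{j:b_j\ge v\}$ says exactly that $v>m_A$.

We first show, by downward induction on $|A|$, that $G(\cdot,A)$ is constant on $(m_A,\infty)$. Take $v,b>m_A$, and let the opponents' second bids satisfy
\begin{equation}\label{test}
s_j=b_j\quad(j\notin A),\qquad s_j>\max(v,b,b_j)\quad(j\in A).
\end{equation}
For $0<z<m_A$ we have $A_z\supsetneq A$ and $m_{A_z}\le m_A$. By induction $G(v,A_z)=G(b,A_z)$ for these $z$. Let $C$ be the common integral over $(0,m_A)$; in the base case the interval is empty and $C=0$. For $m_A\le z\le\max(v,b)$ we have $A_z=A$. By Lemma \ref{util}, a bidder with value $v$ gets
\[
C+(v-m_A)G(v,A)\ \text{ from }(v,v),\qquad C+(v-m_A)G(b,A)\ \text{ from }(b,b).
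\]
Hence $G(v,A)\ge G(b,A)$, and exchanging $v$ and $b$ gives equality. Call the constant $g(A)$.

Now let $b>0$ be arbitrary. Take $v>\max(b,m_A)$ and second bids as in \eqref{test}. Truthful bidding yields at most $m_A+(v-m_A)g(A)$, and the strategy $(b,v)$ yields at least $(v-m_A)G(b,A)$. Letting $v\to\infty$ gives $G(b,A)\le g(A)$. This proves \eqref{cond}. \qed

\paragraph{Theorem \ref{general}.}
Assume DSIC, and fix the order, the second bids and $v$. Give the opponents distinct first bids in the prescribed order, all below $v$ and below every $s_j$. Truthful bidding yields $U_1(v)$. The bidder can reach any rank $r$ with a first bid of at most $v$ and then bid $v$, which yields $U_r(v)$. This proves condition 1.

For condition 2, let $\varepsilon>0$ satisfy $v+\varepsilon<s_j$ for all $j<r$. Move the first bids of opponents $1,\dots,r-1$ into $(v,v+\varepsilon)$, keeping their order. Truthful bidding now yields $U_r(v)$. The strategy $(v+\varepsilon,v+\varepsilon)$ has rank $1$, and by \eqref{myer} it yields at least
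\[
U_1(v+\varepsilon)-\varepsilon\ \ge\ U_1(v)-\varepsilon .
\]
Letting $\varepsilon\to0$ proves condition 2 when $v<s_j$ for all $j<r$. The boundary case follows because $U_r$ and $U_1$ are continuous. \qed

\section{Truthful Rank Lotteries}\label{lotteries}

We now solve these conditions. For a position auction $x$, define the finite differences
\[
c_j=\sum_{m=0}^j(-1)^{j-m}\binom jm x_{\alpha-m}\qquad(0\le j\le\alpha-1),
\]
and put $c_j=0$ for $j\ge\alpha$. Then $c_j=0$ for $j<\alpha-\beta$, and $c_{\alpha-\beta}=x_\beta>0$.

\begin{definition}
A position auction with $\beta$ positions is \emph{generic} if $c_j\ne0$ for all $\alpha-\beta\le j\le\alpha-1$.
\end{definition}

The coefficient of $x_{\alpha-j}$ in $c_j$ is $1$. So the non-generic vectors $(x_1,\dots,x_\beta)$ lie in $\beta-1$ hyperplanes, and generic auctions exist for every $\beta\le\alpha$.

Newton's formula gives $x_{\alpha-m}=\sum_jc_j\binom mj$ for $0\le m\le\alpha-1$. Since $1+|T\cap A|=\alpha-|T\setminus A|$, we get $x_{1+|T\cap A|}=\sum_{J\subseteq T\setminus A}c_{|J|}$, and therefore
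\begin{equation}\label{newton}
G_r(A)=\sum_{J\subseteq[n-1]\setminus A}c_{|J|}\,\pi(J^{(r)}).
\end{equation}
For $L=\{l_1<\dots<l_\alpha\}$, we call $(l_{t+1},\dots,l_\alpha)$ the \emph{$t$-tail} of $L$.

\begin{lemma}\label{rigid}
Let $P$ be DSIC with a position auction $x$ that has $\beta$ positions.
\begin{enumerate}
\item[(a)] If $c_j\ne0$ and $|I|=j+1$, then $\pi(I)$ depends only on $I\setminus\{\min I\}$.
\item[(b)] If $c_j\ne0$ and $y_1=\dots=y_m$, then $\pi$ is constant on the $(j+1)$-subsets of $[m]$.
\item[(c)] If $x$ is generic, then $P(L)$ depends only on the $\beta$-tail of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Corollary \ref{finite} and \eqref{newton},
\[
\sum_{J\subseteq B}c_{|J|}\bigl(\pi(J^{(r)})-\pi(J^{(1)})\bigr)=0\qquad\text{for all }B\subseteq\{r,\dots,n-1\}.
\]
By M\"obius inversion every term vanishes. A set $I$ with minimum $r$ equals $J^{(r)}$ for such a $J$, and $J^{(1)}$ is $I$ with its minimum replaced by $1$.

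(b) The sum $\sum_Ax_{1+|T\cap A|}$ is the same for all $T$, and $\sum_TP(T^{(r)})=y_r$. So $\sum_AG_r(A)=\sum_AG_1(A)$ for $r\le m$. As $G_r\le G_1$, this forces $G_r=G_1$. M\"obius inversion in \eqref{newton} now gives $\pi(J^{(r)})=\pi(J^{(r+1)})$ for $|J|=j$ and $r<m$. Thus $\pi$ on $(j+1)$-sets is invariant under $\tau_1,\dots,\tau_{m-1}$, which generate all permutations of $[m]$.

(c) We show by induction on $t\le\beta$ that $P(L)$ depends only on the $t$-tail. The case $t=1$ is (a) with $j=\alpha-1$. Let $t<\beta$, and suppose that $P(L)=F(l_{t+1},\dots,l_\alpha)$. Take two $t$-tails $(r,K)$ and $(r+1,K)$; in particular $r\ge t+1$. Since $|K|=\alpha-t-1\ge\alpha-\beta$, part (a) gives
\[
0=\pi(\{r\}\cup K)-\pi(\{r+1\}\cup K)=\sum_{L\supseteq\{r\}\cup K,\ r+1\notin L}\bigl(P(L)-P(\tau_rL)\bigr).
\]
Each $L$ in the sum has $t$ elements outside $\{r\}\cup K$. If one of them exceeds $r$, then $r$ is among the first $t$ elements of $L$. In that case $L$ and $\tau_rL$ have the same $t$-tail and the term is zero. Each of the remaining $\binom{r-1}{t}>0$ terms equals $F(r,K)-F(r+1,K)$. So $F$ does not depend on its first argument.
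\end{proof}

\subsection{Lotteries that suit every second round}

For $\ell\in L$, let $L^{\uparrow\ell}$ be the set of ranks that the same bidders occupy after the bidder of rank $\ell$ moves to the top:
\[
L^{\uparrow\ell}=\{1\}\cup\{k+1:k\in L,\ k<\ell\}\cup\{k\in L:k>\ell\}.
\]
If $L=T^{(r)}$, then $L^{\uparrow r}=T^{(1)}$. If $\ell\in\{l_1,\dots,l_\beta\}$, then $L$ and $L^{\uparrow\ell}$ have the same $\beta$-tail.

\begin{theorem}\label{robust}
For $1\le\beta\le\alpha$ and a rank lottery $P$, the following are equivalent.
\begin{enumerate}
\item $P$ is DSIC with every DSIC second round of width at most $\beta$.
\item $P$ is DSIC with the second-price auction and with one generic position auction that has $\beta$ positions.
\item $P(L)\le P(L^{\uparrow\ell})$ for all $L$ and $\ell\in L$, with equality if $\ell\in\{l_1,\dots,l_\beta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Assume 2. In the second-price auction, $G_r([n-1]\setminus T)=P(T^{(r)})$. So Corollary \ref{finite} gives $P(T^{(r)})\le P(T^{(1)})$, which is the inequality in 3. The equality follows from Lemma \ref{rigid}(c).

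Assume 3. Since $u_T\ge0$, we have $U_r\le U_1$ term by term. Let $v\le s_j$ for all $j<r$. If $|T\cap[r-1]|\ge\beta$, then every bid below $v$ loses against $T$, so $u_T(v)=0$. Otherwise $r$ is among the first $\beta$ elements of $T^{(r)}$, so $P(T^{(r)})=P(T^{(1)})$. Hence $U_r(v)=U_1(v)$, and Theorem \ref{general} gives 1.
\end{proof}

\subsection{Marginal probabilities}

Although the marginals do not decide whether a lottery is DSIC, a designer may prescribe them and ask for a DSIC lottery that has them.

\begin{theorem}\label{marginals}
Let $1\le\beta<\alpha$, and let $1\ge y_1\ge\dots\ge y_n\ge0$ have sum $\alpha$. Let $x$ be any generic position auction with $\beta$ positions. The following are equivalent.
\begin{enumerate}
\item Some rank lottery with marginals $y$ is DSIC with every DSIC second round of width at most $\beta$.
\item Some rank lottery with marginals $y$ is DSIC with $x$.
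\item $y_1=\dots=y_{\beta+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Assume 2, and let $r\le\beta$. If $r\in L$ and $r+1\notin L$, then $r$ is among the first $\beta$ elements of $L$, so $P(L)=P(\tau_rL)$ by Lemma \ref{rigid}(c). Summing over these $L$ gives $y_r=y_{r+1}$.

Assume 3. For $k<\alpha\le m$, let $P^{k,m}$ be uniform on the $\alpha$-sets $L$ with $[k]\subseteq L\subseteq[m]$. We claim that it satisfies condition 3 of Theorem \ref{robust} if $k=0$ or $k\ge\beta+1$. If $[k]\subseteq L\subseteq[m]$, then also $[k]\subseteq L^{\uparrow\ell}\subseteq[m]$, which gives the inequality. Membership in the support means that $l_\alpha\le m$ and, if $k>0$, that $l_k=k$. Both are conditions on the $\beta$-tail, which gives the equality.

Put $y_0=1$, $y_{n+1}=0$ and $d_k=y_k-y_{k+1}$ for $0\le k\le n$. Then $d$ is a probability distribution with mean $\alpha$, with $y_r=\sum_{k\ge r}d_k$, and with $d_1=\dots=d_\beta=0$. Let
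\[
D=\sum_{k<\alpha}(\alpha-k)d_k=\sum_{m>\alpha}(m-\alpha)d_m ,
\]
and define
\begin{equation}\label{mix}
P=d_\alpha P^{0,\alpha}+\sum_{k<\alpha<m}\frac{(m-k)\,d_kd_m}{D}\,P^{k,m},
\end{equation}
omitting the sum if $D=0$.

The marginal of $P^{k,m}$ at rank $r$ is $\Pr[X\ge r]$, where $X$ equals $m$ with probability $(\alpha-k)/(m-k)$ and equals $k$ otherwise. Mixing the laws of these variables with the weights in \eqref{mix} puts mass $d_m\sum_{k<\alpha}(\alpha-k)d_k/D=d_m$ on each $m>\alpha$. In the same way it puts mass $d_k$ on each $k<\alpha$, and it puts mass $d_\alpha$ on $\alpha$. So the weights sum to $1$, and $P$ has marginals $y$. Only terms with $k=0$ or $k\ge\beta+1$ have positive weight. Condition 3 of Theorem \ref{robust} is preserved by mixtures, so $P$ satisfies it.
\end{proof}

\paragraph{Remark.}
Genericity is needed for the implication from 2 to 3. Let $n=5$, $\alpha=3$ and $x=(\frac23,\frac13,0)$, so that $c_1=\frac13$ and $c_0=c_2=0$. Let $P$ be uniform on $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,5\}$ and $\{3,4,5\}$. Then $\pi(\{1,2\})=\frac34$, and all other pairs have $\pi=\frac14$. By \eqref{newton}, $G_1(A)-G_r(A)$ is $\frac16$ if $r\ge3$ and $1\notin A$, and is $0$ otherwise. So $P$ is DSIC with $x$, although $\beta=2$ and $y_2>y_3$.

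\subsection{Closed forms for four modes}

\begin{theorem}\label{modes}
Let the second round be a position auction $x$ with $\beta$ positions.
\begin{enumerate}
\item[(a)] Let $\beta=1$. An arbitrary selection rule is DSIC if and only if, for every bidder, all first bids of her opponents and every $T$, the function $\mu(\cdot,T)$ attains its maximum at every bid that exceeds all first bids in $T$.
\item[(b)] Let $\beta=\alpha-1$ and let $x$ be generic. A rank lottery is DSIC if and only if it is a mixture of the lotteries $P^{0,m}$, $\alpha\le m\le n$, which draw uniformly from the top $m$ ranks.
\item[(c)] Let $\beta=\alpha$, and let $d$ be the largest index with $c_d\neq0$. A rank lottery is DSIC if and only if $\pi$ is constant on the $(d+1)$-subsets of $[n]$, that is, $P$ is a weighted $(d+1)$-design.
\item[(d)] Let $\beta<\alpha<n$. A rank lottery supported on $[\alpha+1]$ is DSIC if and only if $y_1=\dots=y_{\beta+1}\ge y_{\beta+2}\ge\dots\ge y_{\alpha+1}$.
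\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $G(b,A)=x_1\sum_{T\cap A=\emptyset}\mu(b,T)$. Taking for $A$ all opponents outside $T$ in \eqref{cond} gives the stated condition. Summing that condition over the sets $T$ disjoint from $A$ gives \eqref{cond}.

(b) These mixtures are DSIC by the proof of Theorem \ref{marginals}. Conversely, Lemma \ref{rigid}(c) gives $P(L)=F(\max L)$. For $\alpha\le m<n$, let $A$ consist of all opponents except $m-1$. The inequality $G_1(A)\ge G_{m+1}(A)$ and Lemma \ref{rigid}(a) give
\[
\pi(\{1,m\})\ge\pi(\{m-1,m+1\})=\pi(\{1,m+1\}).
\]
Pairing each $L$ with $\tau_mL$ shows that
\[
\pi(\{1,m\})-\pi(\{1,m+1\})=\binom{m-2}{\alpha-2}\bigl(F(m)-F(m+1)\bigr).
\]
So $F$ is non-increasing, and $P$ is a mixture of the $P^{0,m}$.

(c) Let $P$ be DSIC. Since $c_0=x_\alpha>0$, Lemma \ref{rigid}(a) gives $y_1=\dots=y_n$. Lemma \ref{rigid}(b) then shows that $\pi$ is constant on $(d+1)$-sets. Conversely, the identity
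\begin{equation}\label{down}
(\alpha-|I|)\,\pi(I)=\sum_{k\notin I}\pi(I\cup\{k\})
\end{equation}
shows that if $\pi$ is constant on $(d+1)$-sets, then it is constant on the sets of each smaller size. By \eqref{newton}, $G_r=G_1$ for all $r$.

(d) The lottery omits rank $j\le\alpha+1$ with probability $1-y_j$, so it is determined by its marginals. Sufficiency therefore follows from Theorem \ref{marginals}. For necessity, let $r\le\alpha+1$. The only sets $T$ that can have $P(T^{(r)})>0$ are $T=[\alpha]\setminus\{j\}$ with $j\in[\alpha]$. For these, $P(T^{(r)})$ is $1-y_j$ if $j<r$ and $1-y_{j+1}$ otherwise. Hence, for $A\subseteq[\alpha]$ with $|A|=\beta$,
\[
G_1(A)-G_r(A)=x_\beta\sum_{j\in A,\ j<r}(y_j-y_{j+1}).
\]
With $A=[\beta]$ and $r\le\beta+1$, the equality in Corollary \ref{finite} gives $y_r=y_1$. With $A=[\beta-1]\cup\{j\}$ and $r=\alpha+1$, the inequality then gives $y_j\ge y_{j+1}$ for $\beta\le j\le\alpha$.
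\end{proof}

\begin{corollary}\label{compare}
Let $\beta<\alpha<\theta\le n$. Fix any position auction with $\beta$ positions, and consider the rank lotteries supported on $[\theta]$.
\begin{enumerate}
\item If $\theta\ge\alpha+2$, then \eqref{Z} is neither necessary nor sufficient for DSIC.
\item If $\theta=\alpha+1$, then \eqref{Z} is necessary, and it is sufficient if and only if $\beta=\alpha-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\theta\ge\alpha+2$. The lottery $\frac12P^{0,\alpha}+\frac12P^{k,\theta}$, with $k=\beta+1$ if $\beta+1<\alpha$ and $k=0$ otherwise, is DSIC by the proof of Theorem \ref{marginals}. It has $y_{\beta+1}>y_{\beta+2}$. Since $\beta+2\le\theta-\alpha+\beta$, it violates \eqref{Z}.

Next let $P$ be uniform on the $\theta$ cyclic intervals of length $\alpha$ in $[\theta]$. It has $y_1=\dots=y_\theta$, so it satisfies \eqref{Z}. If it were DSIC, Lemma \ref{rigid}(b) with $j=\alpha-\beta\ge1$ and identity \eqref{down} would make $\pi$ constant on the pairs in $[\theta]$. But $\pi(\{1,2\})=(\alpha-1)/\theta$ and $\pi(\{1,3\})=(\alpha-2)/\theta$.

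Let $\theta=\alpha+1$. The condition of Theorem \ref{modes}(d) implies \eqref{Z}, and the two coincide if $\beta=\alpha-1$. If $\beta\le\alpha-2$, omit rank $\beta+2$ with probability $2/3$ and rank $\beta+3$ with probability $1/3$. This lottery satisfies \eqref{Z}, but its marginals are not monotone.
\end{proof}

The case illustrated in \cite{zhong}, $(\theta,\alpha,\beta)=(4,3,2)$, is one in which \eqref{Z} is correct.

\subsection{Complexity of the general condition}

Corollary \ref{finite} has exponentially many inequalities. For fixed $\alpha$, the conditions on rank lotteries in Theorems \ref{robust} and \ref{modes} can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this is not possible for every position auction.

\begin{theorem}\label{hard}
Let $\alpha=5$ and $x=(\frac89,\frac19,0,0,0)$. Given $n$ and the table of rational probabilities of a rank lottery, it is coNP-complete to decide whether the two-round auction is DSIC.
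\end{theorem}

A pair $(r,A)$ that violates Corollary \ref{finite} is a certificate, so the problem is in coNP. For hardness, take a $3$-regular graph with $\nu$ vertices and an integer $0\le k\le\nu$. Deciding whether it has an independent set of size $k+1$ is NP-complete \cite[problem GT20]{gj}.

\subsubsection{Calculation.}

Let $n=\nu+6$, and identify the vertices with the ranks $V=\{7,\dots,n\}$. For $K\subseteq V$, let $\delta(K)$ be $\nu+k$ if $K$ is empty, $-1$ if $K$ is a single vertex, $1$ if $K$ is an edge, and $0$ otherwise. Put
\[
Q(L)=\begin{cases}\delta(L\cap V)&\text{if }6\notin L,\\0&\text{if }6\in L,\end{cases}
\qquad R(L)=\sum_{t=3}^5\bigl(n+1-\max(l_t,6)\bigr).
\]
Let $P(L)=(3\nu R(L)+Q(L))/W$, where $W$ makes the total $1$. The numerators are positive, and the table can be computed in polynomial time. We use three properties of $P$.

First, $P(L)$ depends only on $(l_3,l_4,l_5)$. This is clear for $R$. If $l_3\ge6$, then $Q(L)=0$, and otherwise $(l_4,l_5)$ determines $L\setminus[5]$ and hence $Q(L)$. Now let $A\supseteq[r-1]$. Every $T$ with $x_{1+|T\cap A|}>0$ has $|T\cap[r-1]|\le1$, and so $P(T^{(r)})=P(T^{(1)})$. Thus the equalities of Corollary \ref{finite} hold.

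Second, $R$ is invariant under permutations of $[6]$, and $Q$ is invariant under permutations of $[5]$. So $G_1=\dots=G_5$.

Third, let $r\ge6$, $r\in L$ and $r+1\in[n]\setminus L$. If $r\in\{l_1,l_2\}$, then $P(\tau_rL)=P(L)$. Otherwise $\tau_r$ lowers $R$ by $1$ and raises $Q$ by at most $2\nu+1\le3\nu$. So $P(\tau_rL)\le P(L)$, and $G_6\ge G_7\ge\dots\ge G_n$.

The auction is therefore DSIC if and only if $G_5(A)\ge G_6(A)$ for all $A$. Identify each opponent $j\ge6$ with the vertex $j+1$, and let $B$ be the set of vertices whose opponents are outside $A$. A set $T$ that contains opponent $5$ has $T^{(5)}=T^{(6)}$. Any other $T$ consists of a set $H\subseteq[4]$ and a set $K$ of vertices, and it has $P(T^{(5)})-P(T^{(6)})=\delta(K)/W$. Hence
\[
\Phi:=9W\bigl(G_5(A)-G_6(A)\bigr)=\sum_K\delta(K)\sum_{H\subseteq[4],\ |H|=4-|K|}9\,x_{1+|H\cap A|+|K\setminus B|}.
\]

Let $p=|A\cap[4]|$ and $h=4-|K|$. The inner sum is $8\binom{4-p}{h}+p\binom{4-p}{h-1}$ if $K\subseteq B$, it is $\binom{4-p}{h}$ if $|K\setminus B|=1$, and it is $0$ otherwise. Let $q=|B|$, and let $e$ be the number of edges inside $B$. Then $3q-2e$ edges have exactly one end in $B$. The table lists the inner sums and the resulting total.
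\begin{center}
\begin{tabular}{|c|c|c|c|c|c|l|}
\hline
$p$&$K=\emptyset$&vertex&vertex&edge&edge&$\Phi$\\
&&in $B$&outside $B$&inside $B$&leaving $B$&\\
\hline
0&8&32&4&48&6&$4\nu+8k-10q+36e$\\
1&1&11&1&27&3&$k-q+21e$\\
2&0&2&0&12&1&$q+10e$\\
3&0&0&0&3&0&$3e$\\
4&0&0&0&0&0&$0$\\
\hline
\end{tabular}
\end{center}

\subsubsection{Analysis.}

If there is an independent set of size $k+1$, take it as $B$ and let $p=1$. Then $\Phi=-1$, so the auction is not DSIC.

Otherwise $q\le k+e$ for every $B$, because deleting one end of each edge inside $B$ leaves an independent set. Then $\Phi\ge20e\ge0$ for $p=1$, and $\Phi\ge4\nu-2k+26e\ge0$ for $p=0$. The other rows are always non-negative, so the auction is DSIC. This proves Theorem \ref{hard}. \qed

\section{Remarks and Future Work}\label{remarks}

Zhong et al.\ \cite{zhong} suggest extending their analysis to reserve prices and to more rounds. Theorem \ref{main} has such an extension. Suppose that there are several elimination rounds, each with an arbitrary randomized rule, which leave $\alpha$ finalists. A bidder's bids may not decrease, and she learns only whether she survives. The last round is a position auction with a reserve price $\rho\ge0$, so that $a(z)=0$ for $z<\rho$.

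Fix the opponents' planned bids in the elimination rounds, and let $b_j$ be the last of these for opponent $j$. For a non-decreasing vector $\mathbf b$ of the bidder's own elimination bids, define $G(\mathbf b,A)$ as before from the distribution of the finalists. Let $\mathbf v=(v,\dots,v)$.

\begin{theorem}\label{many}
This auction is DSIC if and only if, for every bidder and all elimination bids of her opponents, $G(\mathbf v,A)\ge G(\mathbf b,A)$ for all $v>\rho$, all $\mathbf b$ and all $A\supseteq\{j:b_j\ge v\}$.
\end{theorem}

\begin{proof}
Lemma \ref{util} holds with the integrand replaced by $0$ below $\rho$, and with its last statement restricted to $s>\rho$. So truthful bidding is optimal for $v\le\rho$, and the sufficiency proof applies for $v>\rho$.

For necessity, let $m_A$ be the maximum of $\rho$ and the $b_j$ with $j\notin A$, and use the final bids \eqref{test}. For $\rho<z<m_A$ we still have $A_z\supsetneq A$. The induction compares only strategies that repeat one bid in every round, so it shows that $G(\mathbf v,A)$ is a constant $g(A)$ for $v>m_A$. Finally, a bidder whose value $v$ exceeds $m_A$ and all entries of $\mathbf b$ may play $\mathbf b$ followed by $v$. Hence $(v-m_A)G(\mathbf b,A)\le m_A+(v-m_A)g(A)$, and we let $v\to\infty$.
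\end{proof}

Two questions about marginals remain open. Theorem \ref{marginals} concerns non-increasing vectors, but DSIC lotteries can have other marginals: the uniform lottery on $\{1,2,3\}$ and $\{1,2,5\}$ satisfies Theorem \ref{robust} with $\beta=1$. We do not have a closed form for all attainable marginals. Nor do we have one for a fixed non-generic position auction. In both cases Corollary \ref{finite} reduces the question, for given $x$ and $y$, to a linear program.

\end{document}
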